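# A speed limit for training Fourier score networks on interacting $O(n)$ fields

Claude

*Autonomous unpublished manuscript*

## Abstract

For the critical Gaussian $O(n\to\infty)$ model of linear size $L$, a second linear layer reduces the training time of a diffusion model from $L^2$ to $\log L$. We ask whether this gain survives at finite $n$. We consider score networks that apply trainable convolutions to the field and to its cube, which suffices to represent the exact score at zero noise. The kernels may be arbitrary polynomials of bounded degree in boundedly many weights per Fourier mode. For stable, constant-step gradient descent on the population loss, we prove that the number of epochs times the initial loss must be at least of the order of the susceptibility of the mode, unless the coupling ratio $m^2/g$ lies in a small exceptional set. Networks of this class that start from a small output and are not tuned to the couplings thus scale no better than a single layer. In an explicit region of the ordered phase ($n\ge2$, $d\ge3$), their optimal training time is of order $L^2$, even if weights are shared within each octave of momenta. The dependence on the initial loss cannot be removed: in that region, an explicit network with a large initial loss, given the order of magnitude of the spectrum, learns the soft modes in $O(\log^2L)$ epochs. For nonlinear networks with a trainable full-range input filter, we prove a related curvature bound at exact minimizers.

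## I. Introduction

Near a continuous phase transition, local Monte Carlo and Langevin dynamics relax on a timescale that grows at least as fast as the susceptibility [1]. Generative models offer a way around this critical slowing down, because they need not follow any physical dynamics. Diffusion models [2] and other learned samplers are therefore being tested on critical lattice systems [3–5]. Whether they remove the slowing down, or move it from sampling to training, is much less understood.

Del Bono, Biroli, Charbonneau and Gabrié [6] studied this question in the Gaussian limit of the $O(n)$ model. A one-layer convolutional score then needs $L^2$ epochs, whereas a two-layer one with small initial weights needs $\log L$. They left three questions open: what happens at finite $n$, what deeper imbalanced networks can do, and why two layers work so well. Del Bono [7] has since argued that generic nonlinear networks should again be slow.

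In this work, we treat the interacting model at any finite $n$, without perturbation theory. Our main results concern networks that are linear in two input channels, the field and its cube, and are trained by stable gradient descent on the population loss.

- **A speed limit (Theorem 1).** For every polynomial parametrization of bounded size per mode, learning a mode of susceptibility $G$ from an initial loss at most $E\geq1$ takes $T\gtrsim G/E$ epochs, for most values of $m^2/g$. This covers every fixed depth, width, wiring and layer imbalance.
- **The training exponent (Corollaries 1 and 2).** With bounded initial loss and unknown couplings, a single layer has the optimal scaling. In an explicit region of the ordered phase, the time is of order $L^2$, and the squared score error per site decays no faster than $T^{-d/2}$.
- **A way around the limit (Theorem 2).** A two-weight network with $E\sim G$ learns a soft mode in $O(\log^2G)$ epochs, provided $G$ is known up to a constant factor.
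- **Nonlinear networks (Theorem 3).** At any exact minimizer at zero noise, a trainable full-range input filter has a curvature at least proportional to $G$ divided by its squared gain on that mode.

The mechanism is a fine-tuning problem. A soft mode can be trained with a large step only where the parametrization is nearly stationary. In the Gaussian model, the optimal weight of every soft mode is close to zero, which is the critical value of $s\mapsto s^2$. With interactions, the network must instead cancel the soft part of the cubic operator, using a mass counterterm that varies continuously with the couplings. By a quantitative form of Sard's theorem, a parametrization of bounded size is nearly stationary at only a small set of values.

Acceleration by depth has been analyzed for products of matrices [8–10], and slow convergence has been proved for particular factorizations and initializations [11,12]. The closest results are those on the sharpness of minima of deep linear networks [13–15], whose reasoning we follow in Sec. III B. We also use the bound on displacement by dissipated loss that underlies the speed limits of Ref. [16], and Yomdin's approach to near-critical values [17]. Sard's theorem appears in Ref. [18], where it limits underparameterized models. To our knowledge, no earlier bound on training time holds across all parametrizations of bounded size, or has been proved for an interacting field theory.

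Section II defines the setting. Section III proves the speed limit, Sec. IV treats large initial losses, and Sec. V treats nonlinear networks. Section VI discusses the scope of the results. The equilibrium estimates are proved in the Appendix.

## II. Background

### A. $O(n)$ model and soft modes

Let $\varphi_x\in\mathbb R^n$ live on the torus $(\mathbb Z/L\mathbb Z)^d$, with $L\ge4$ even and $N=L^d$ sites. Its density is proportional to $e^{-\mathfrak S}$, where

$$
\mathfrak S(\varphi)=\frac J2\sum_{\langle xy\rangle}|\varphi_x-\varphi_y|^2+\sum_x\Big[\frac{m^2}2|\varphi_x|^2+\frac g{4n}|\varphi_x|^4\Big].
$$

The couplings $(J,m^2,g)$ range over a fixed compact set $\mathcal K$ on which $J,g>0$. We write $\tilde\varphi(k)=N^{-1/2}\sum_xe^{-ikx}\varphi_x$ and

$$
\omega_k=2\sum_{\mu}(1-\cos k_\mu),\qquad G(k)=\langle|\tilde\varphi^a(k)|^2\rangle .
$$

The susceptibility $G(k)$ does not depend on the component $a$. The infrared bound of Fröhlich, Simon and Spencer [19] states that

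$$
J\omega_kG(k)\le1. \tag{1}
$$

At a critical point, scaling theory predicts $G\sim L^{2-\eta_\varphi}$ for the lowest modes, where $\eta_\varphi$ is the anomalous dimension. None of our proofs uses this prediction.

In the ordered phase, the divergence can be proved. For $n\ge2$ and $d\ge3$, let $I_d=\sup_LN^{-1}\sum_{k\ne0}\omega_k^{-1}<\infty$. We call

$$
-m^2>g\,(1+2/n)\,I_d/J
$$

the *ordered region*.

**Lemma 1.** *On any compact subset of the ordered region there is a constant $A$ such that $G(k)\ge1/(A\omega_k)$ for all $L$ and all $k\ne0$.*

This is a version of Mermin's classical bound [20], and is proved in App. A 3.

### B. Diffusion models

At a noising time $t\in[0,t_{\max}]$, the field is $\psi=e^{-t}\varphi+\sqrt{\Delta_t}\,\xi$, where $\xi$ is standard white noise and $\Delta_t=1-e^{-2t}$. The score $\mathcal F_t$ is the gradient of the log-density of $\psi$. At $t=0$,

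$$
\mathcal F_0(\varphi)=J\nabla^2\varphi-m^2\varphi-g\,\mathcal O(\varphi),\qquad \mathcal O(\varphi)_x=\frac{|\varphi_x|^2\varphi_x}n .
$$

As in Ref. [6], a separate network $F$ is trained at each $t$ on the population loss $\mathcal L=\frac12\langle|F-\mathcal F_t|^2\rangle$. The natural finite-$n$ form of the Fourier network of that work is

$$
\tilde F(k)=-w_1(k)\,\tilde\psi(k)-w_2(k)\,\widetilde{\mathcal O(\psi)}(k),\qquad w_i(-k)=\overline{w_i(k)}. \tag{2}
$$

It costs $O(N\log N)$ operations to evaluate, and it can represent $\mathcal F_0$ exactly. Its loss separates as $\mathcal L=\text{const}+n\sum_k\ell_k(w(k))$, normalized so that $\ell_k(0)=0$.

### C. Architectures and training

A *block* is a set $B=-B$ of modes with its own weights $\theta\in\mathbb R^P$. For $k\in B$, the kernels $w_i(k;\theta)$ are polynomials in $\theta$ of degree at most $D\geq 1$. Their coefficients are arbitrary and may depend on $k$, $L$ and $t$.

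Let $V$ be the real span of the functions $k\mapsto w_i(k;\theta)$, over $i=1,2$ and all $\theta$. We give it the norm $\|w\|^2=|B|^{-1}\sum_{k\in B}|w(k)|^2$. Its dimension $M$ obeys $M\le\min\{|B|,2\binom{P+D}{D}\}$.

Any network built from full-range convolutions by sums and compositions splits into *single-mode* blocks $B=\{k,-k\}$, for which $M\le2$. This includes hidden channels, skip connections and tied layers. By Parseval's identity, training in real space only rescales the learning rate of each block. Larger blocks describe weights shared among modes.

Each block is trained by

$$
\theta_{j+1}=\theta_j-\eta\nabla\ell_B(\theta_j),\qquad \ell_B=|B|^{-1}\sum_{k\in B}\ell_k .
$$

Fix $\gamma\in(0,2)$ and $A_0\ge1$.

- A run is *stable up to $T$* if $\eta\,\lambda_{\max}(\nabla^2\ell_B)\le2-\gamma$ on the segments $[\theta_j,\theta_{j+1}]$, for $0\le j\le T$. This is the usual step-size condition. Negative curvature is unrestricted.
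- A block is *$\kappa$-soft* if the variances $C_k=e^{-2t}G(k)+\Delta_t$ satisfy $\min_BC_k\ge\kappa$ and $\max_BC_k\le A_0\min_BC_k$. The second condition always holds for single-mode blocks.

Below, $A$ and $\kappa_0$ denote large constants that depend only on $n,d,\mathcal K,t_{\max},\gamma$ and $A_0$. The value of $A$ may change from line to line.

## III. Fourier networks at finite $n$

We first compute the loss and treat plain products of layers, for which the obstruction is elementary. We then turn to arbitrary parametrizations.

### A. Computation of the loss

**Lemma 2.** *Define*

$$
b=\Big(1+\frac2n\Big)\Delta_t-e^{-2t}\,\frac{m^2}g,\qquad p=w_1+b\,w_2,\qquad q=w_2 . \tag{3}
$$

*Then*

$$
\ell_k=\tfrac12C_k|p|^2+c_k\operatorname{Re}(p\bar q)+\tfrac12h_k|q|^2-\operatorname{Re}(p+\rho q), \tag{4}
$$

*with real coefficients obeying $|c_k|\le A$ and $h_k,\rho\in[1/A,A]$.*

The proof, in App. A 2, uses the Schwinger–Dyson identities and Eq. (1). Only one coefficient, $C_k$, can be large. The direction in which it acts is set by the counterterm $b$.

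Taking $p=0$ and $q=\rho/h_k$ shows that $\min_w\ell_k\le-2\delta$ for a constant $\delta>0$, uniformly in $L$, $k$, $t$ and the couplings. We say that a block is *learned* when $\ell_B\le-\delta$. This is a weak requirement: on a block that is not learned, the mean squared score error per mode is at least $2\delta$.

Let $B$ be $\kappa$-soft with $\kappa\ge\kappa_0$. Then $c_k^2\le C_kh_k/4$, so

$$
\ell_B\ge\tfrac14\kappa\|p\|^2+A^{-1}\|q\|^2-\|p\|-A\|q\| .
$$

In particular, $\ell_B$ is bounded below by a constant. If the block is learned, the same inequality bounds $\sqrt\kappa\|p\|$ and $\|q\|$, and it gives $\delta\le\|p\|+A\|q\|$. For $\kappa_0$ large enough, a learned block therefore has

$$
\|p\|\le A/\sqrt\kappa,\qquad 1/A\le\|q\|\le A. \tag{5}
$$

The two kernels must thus be tuned to $w_1=-b\,w_2$ with precision $\kappa^{-1/2}$, while $w_2$ is of order one.

Along a stable run, Taylor's formula gives $\ell_B(\theta_{j+1})\le\ell_B(\theta_j)-\frac12\gamma\eta|\nabla\ell_B(\theta_j)|^2$. Suppose $\ell_B(\theta_0)\le E$, with $E\ge1$. Summing over $j$ and using the Cauchy–Schwarz inequality, we get, for $j\le T$,

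$$
|\nabla\ell_B(\theta_j)|^2\le AE/\eta,\qquad|\theta_j-\theta_0|^2\le A\eta ET. \tag{6}
$$

Initial kernels of size $O(C_k^{-1/2})$ have $E=O(1)$. This includes a zero initial output and the small initialization of Ref. [6].

### B. Simplified case

Consider a single-mode block with $(w_1,w_2)=W_D\cdots W_2W_1$, and put $U=W_D\cdots W_2$. Shifting the first column of $W_1$ along $U^\dagger$ changes only $w_1$, and has curvature $C_k|U|^2$. Since $|q|\le|U|\,|W_1|$,

$$
\lambda_{\max}\,|W_1|^2\ge C_k|q|^2. \tag{7}
$$

By Eq. (5), a stable run that has learned a soft mode has $|W_1|^2\ge\eta C_k/A$. If $|W_1|^2\le\eta$ initially, Eq. (6) gives $ET\ge C_k/A$, at any depth and width.

In the Gaussian model there is no cubic channel. The right side of Eq. (7) is then replaced by $C_k|w_1|^2=1/C_k$, and there is no obstruction.

This argument needs the product form and a small first layer. The next one needs neither.

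### C. General case

**Theorem 1 (speed limit).** *Fix $L$, $t$, a block, its initial weights $\theta_0$ and its learning rate $\eta$. Let $\kappa\ge\kappa_0$ and $E,T\ge1$. There is a set $\mathcal E\subset\mathbb R$ of Lebesgue measure*

$$
|\mathcal E|\le K\sqrt{\frac{ET}\kappa},\qquad K=A\,(2PD)^{c_*(P+M^2)},
$$

*where $c_*$ is an absolute constant, with the following property. Take any couplings in $\mathcal K$ such that $m^2/g\notin\mathcal E$, the block is $\kappa$-soft, and $\ell_B(\theta_0)\le E$. If the run is stable up to $T$, then the block is not learned at any epoch $j\le T$.*

The obstruction is not a lack of information, since a few gradients determine the quadratic loss (4). It comes from the following statement, which involves no dynamics.

**Proposition 1.** *Fix $L$, $t$, a block, $\theta_0$, $\kappa\ge\kappa_0$ and $R,\Gamma,\lambda>0$. Consider the couplings in $\mathcal K$ for which the block is $\kappa$-soft and some $\theta$ satisfies*

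$$
\ell_B(\theta)\le-\delta,\quad|\theta-\theta_0|\le R,\quad|\nabla\ell_B(\theta)|\le\Gamma,\quad\nabla^2\ell_B(\theta)\preceq\lambda I.
$$

*Their ratios $m^2/g$ lie in a set of measure at most $K\sqrt{X/\kappa}$, where $X=1+\lambda R^2+\Gamma R$.*

Theorem 1 follows from Eq. (6) on taking $R^2=A\eta ET$, $\Gamma^2=AE/\eta$ and $\lambda=2/\eta$.

We use two published facts. Let $Z'\subset\mathbb R^\nu$ be the zero set of a polynomial of degree at most $\mathsf d\geq2$, and suppose that it lies in a ball of radius $r$.

- **(F1)** $Z'$ has at most $(2\mathsf d)^\nu$ connected components (Milnor [21]).
- **(F2)** Any two points of one component are joined within it by a path of length at most $r(c\,\mathsf d)^\nu$, where $c$ is an absolute constant (D'Acunto and Kurdyka [22]).

Neither bound depends on the coefficients of the polynomial.

*Proof of Proposition 1.* It suffices to treat couplings with $\kappa\le\min_BC_k<2\kappa$, and then to sum the resulting bounds over $\kappa,2\kappa,4\kappa,\dots$

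*Step 1: a set that contains all successful instances.* In an orthonormal basis of $V$, Eq. (4) gives

$$
\ell_B=\tfrac12\,p\cdot Cp+p\cdot cq+\tfrac12\,q\cdot hq-r\cdot p-r'\cdot q,
$$

with $p=w_1(\theta)+b\,w_2(\theta)$ and $q=w_2(\theta)$. The matrices $C,c,h$ are symmetric, and $\kappa I\preceq C\preceq A\kappa I$. The list $\zeta=(c,h,r,r')$ has Euclidean norm at most $A\sqrt M$.

We know little about how $C$ and $\zeta$ depend on the couplings. We therefore regard $\theta$, $b$, $C$ and $\zeta$ as independent variables, of which $\ell_B$ is a polynomial. Write $H=\nabla_\theta^2\ell_B$ and

$$
Y=\Big(\frac{\theta-\theta_0}R,\ \frac{\nabla_\theta\ell_B}\Gamma,\ \sqrt\kappa\,p,\ q,\ b,\ \frac C\kappa,\ \zeta\Big).
$$

Let $Z$ be the compact set of all such points that satisfy

$$
|Y|\le\varrho:=A\sqrt M,\qquad q\cdot Cq\ge\kappa/A,\qquad H\preceq\lambda I. \tag{8}
$$

By Eq. (5), every instance in the proposition gives a point of $Z$.

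*Step 2: $b$ varies slowly on $Z$.* Take a Lipschitz path in $Z$ with $|\dot Y|\le1$. At almost every point of it,

$$
|\dot\theta|\le R,\quad|\dot p|\le\kappa^{-1/2},\quad\|\dot C\|\le\kappa,\quad|\dot q|,|\dot b|,|\dot\zeta|\le1,
$$

and $\nabla_\theta\ell_B$ changes at a rate at most $\Gamma$. We also have $|p|\le\varrho/\sqrt\kappa$, $\|C\|\le\varrho\kappa$ and $|q|,|\zeta|\le\varrho$.

The part of $\dot p$ that is due to the motion of $\theta$ is $p'=\dot p-\dot b\,q$. The chain rule gives

$$
\dot\theta\cdot\big(\nabla_\theta\ell_B\big)^{\boldsymbol\cdot}-\dot\theta\cdot H\dot\theta
=(\dot Cp+\dot b\,Cq)\cdot p'+\dot b\,(Cp)\cdot\dot q+\mathcal R, \tag{9}
$$

where

$$
\mathcal R=(\dot cq-\dot r)\cdot p'+\big[\dot b\,(2cq-r)+\dot cp+\dot hq-\dot r'\big]\cdot\dot q .
$$

Since $\varrho,\kappa\ge1$, we have $|p'|\le2\varrho$ and $|\mathcal R|\le10\varrho^2$.

Now substitute $p'=\dot p-\dot bq$ in the first term on the right of Eq. (9). One resulting term is $-\dot b^2\,q\cdot Cq$. The term $\dot Cp\cdot\dot p$ is at most $\varrho$ in absolute value. Each of $\dot b\,\dot Cp\cdot q$, $\dot b\,Cq\cdot\dot p$ and $\dot b\,Cp\cdot\dot q$ is at most $\varrho^2\sqrt\kappa\,|\dot b|$ in absolute value. With Eq. (8), this yields

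$$
\frac{\kappa\,\dot b^2}A\le\dot b^2\,q\cdot Cq\le\lambda R^2+\Gamma R+3\varrho^2\sqrt\kappa\,|\dot b|+11\varrho^2 .
$$

Solving the quadratic inequality gives

$$
|\dot b|\le AM\sqrt{X/\kappa}. \tag{10}
$$

*Step 3: $Z$ is a union of a few pieces, each connected by short paths.* The condition $H\preceq\lambda I$ holds if and only if the $P$ elementary symmetric functions of the eigenvalues of $\lambda I-H$ are nonnegative. Hence $Z$ is defined by polynomial equations and $P+2$ polynomial inequalities, all of degree at most $4PD$.

Replace each inequality $Q_i(Y)\ge0$ by $Q_i(Y)=a_is_i^2$, with a new variable $s_i$. Because $Z$ is compact, the constants $a_i>0$ can be chosen so large that $|s|\le1$ at every solution. Summing the squares of all the equations gives a single polynomial of degree at most $8PD$ in $\nu=O(P+M^2)$ variables. Its zero set $Z'$ lies in a ball of radius $2\varrho$ and projects onto $Z$.

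By (F2) and Eq. (10), the values of $b$ on one component of $Z'$ form an interval of length at most

$$
2\varrho\,(8cPD)^\nu\,AM\sqrt{X/\kappa}.
$$

By (F1), there are at most $(16PD)^\nu$ such intervals. Finally, by Eq. (3), passing from $b$ to $m^2/g$ multiplies lengths by $e^{2t}\le A$. ∎

An exceptional set is unavoidable. If $m^2/g$ is known, the network $(w_1,w_2)=\theta\,(-b,1)$ has $p=0$, and it learns a single mode in $O(1)$ epochs.

Proposition 1 also applies to two other training schemes.

- For a prescribed schedule $\eta_j$ that is stable at each step, the derivation of Eq. (6) gives Theorem 1 with $T$ replaced by $\sum_{j\le T}\eta_j/\min_{j\le T}\eta_j$ in the bound on $|\mathcal E|$.
- Suppose an optimizer takes steps of length at most $\sqrt{\eta E}$, and that at its last iterate $|\nabla\ell_B|\le\sqrt{E/\eta}$ and $\eta\lambda_{\max}\le A$. Then $X\le AET^2$, so learning needs $T\gtrsim\sqrt{\kappa/E}$ for most couplings. Here the loss need not decrease, which leaves room for momentum.

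### D. Scaling of the training time

We now draw the couplings at random. The architecture, initial weights and learning rates are chosen independently of this draw. We assume that the runs are stable up to $T\ge1$, and that $P$, $D$ and the initial losses are bounded uniformly in $L$ and in the draw. Constants $K'$ may depend on these bounds and on the law of the couplings, but not on $L$, $k$ or $T$.

**Corollary 1 (ordered phase).** *Fix $J$ and $g$, and draw $m^2$ uniformly from a compact interval in the ordered region. Partition the nonzero modes into blocks that each lie within an octave, $\max_B\omega_k\le4\min_B\omega_k$. Under the above assumptions:*

1. *The block containing a given lowest nonzero mode is learned within $T$ epochs with probability at most $K'\sqrt T/L$.*
2. *For $T\le L^2/K'$, the score after $T$ epochs obeys*
$$
\mathbb E_{m^2}\Big[N^{-1}\big\langle|F-\mathcal F_t|^2\big\rangle\Big]\ge T^{-d/2}/K' .
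$$

*Proof.* By Eq. (1) and Lemma 1, $C_k$ is comparable to $1/\omega_k$. For a suitable fixed $A_0$, the block containing $k$ is therefore $1/(A\omega_k)$-soft. By Theorem 1, it is learned with probability at most $K''\sqrt{T\omega_k}$. We take $K''\ge1$ large enough that this bound is trivial when $1/(A\omega_k)<\kappa_0$. The first claim follows.

Every mode with $0<\omega_k\le1/(4K''^2T)$ then lies in a block that is not learned, with probability at least $1/2$. For $T\le L^2/K'$ there are at least $NT^{-d/2}/K'$ such modes. Each block that is not learned contributes at least $2\delta|B|$ to the squared error, which proves the second claim. ∎

To remain exactly at a critical point, we can instead leave the normalization of the field unknown.

**Corollary 2 (any point of the phase diagram).** *Fix $n,d\ge1$ and couplings with $m^2\ne0$. Let the data be $s\varphi$, with $s$ uniform on $[1,2]$. Under the above assumptions, a single-mode block is learned within $T$ epochs with probability at most $K'\sqrt{T/G(k)}$.*

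*Proof.* The field $s\varphi$ has couplings $(J/s^2,m^2/s^2,g/s^4)$ and susceptibility $s^2G(k)$. Its coupling ratio $s^2m^2/g$ has a bounded density. Apply Theorem 1 with $\kappa=e^{-2t}G(k)$. If $\kappa<\kappa_0$, the claim is trivial. ∎

These times are attained by one layer. Take $\theta=(w_1,w_2)$ for a soft mode, start from zero, and let $\bar C$ bound $C_k$ over the draw. The loss is convex, its Hessian is at most $A\bar C$, and its minimizer $w_*$ is bounded by Eq. (5). With $\eta=1/(A\bar C)$, the standard estimate $\ell_k(\theta_T)-\min\ell_k\le|w_*|^2/(2\eta T)$ shows that the mode is learned in $O(\bar C)$ epochs.

### E. Summary

With bounded initial loss and unknown couplings, the optimal training time among blocks of bounded size is of the order of the susceptibility. It is of order $L^2$ in the ordered region. At criticality it is of order $L^{2-\eta_\varphi}$, if the usual scaling of $G$ holds. Changing the exponent requires blocks that grow with the system, with $(P+M^2)\log(2PD)\gtrsim\log L$.

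## IV. Training from a large initial loss

Theorem 1 gives no useful constraint when $E$ is comparable to $C_k$. This is a real escape route. A large initial cubic coefficient makes the loss very sensitive to the counterterm, which is then learned quickly. The cubic coefficient can be relaxed afterwards.

For a single mode, take two real weights $y,z$ and a fixed scale $s>0$, and set

$$
w_2=q_0-z^2,\qquad w_1=-s\,y\,(q_0-z^2). \tag{11}
$$

**Theorem 2.** *There are constants $q_0,\eta,\Lambda$, independent of $L$, $k$, $t$ and the couplings in $\mathcal K$, with the following property. Let $C_k\ge\kappa_0$ and $1/A_0\le s^2C_k\le1$. Start gradient descent from $y=0$ and $z=z_0:=\exp(-\Lambda\log^2s)$. Then the initial loss is at most $AC_k$, the run is stable at all epochs, and*

$$
\ell_k-\min_w\ell_k\le A/C_k
$$

*after $A\log^2C_k$ epochs.*

In the ordered region, Lemma 1 and Eq. (1) allow the choice $s\propto\sqrt{\omega_k}$. All modes with $C_k\geq\kappa_0$ and $k\ne0$ are then learned in $O(\log^2L)$ epochs, without knowledge of $m^2/g$.

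*Proof.* We drop the index $k$, and write $\epsilon=C^{-1/2}$, $a=s^2C$ and

$$
e=\sqrt C\,\Big(b+\frac cC-sy\Big),\qquad\hat h=h-\frac{c^2}C,\qquad q_*=\frac{\rho-c/C}{\hat h}.
$$

Completing the squares in Eq. (4) gives

$$
\ell-\min\ell=\tfrac12(qe-\epsilon)^2+\tfrac12\hat h\,(q-q_*)^2,\qquad q=q_0-z^2 .
$$

Choose $A_1\ge1$ such that $a,\hat h,q_*\in[1/A_1,A_1]$, and set $q_0=2A_1+1$. Initially $|e_0|\le A\sqrt C$, which bounds the initial loss. One epoch acts as

$$
e\mapsto e-\eta aq\,(qe-\epsilon),\qquad z\mapsto z\,(1+2\eta\Psi),
$$

where $\Psi=e(qe-\epsilon)+\hat h(q-q_*)$. Until the last step of the proof, the constants $A$ do not depend on $\eta$ or $\Lambda$.

Assume $\eta q_0^2\le1$ and put $\sigma=\eta/(4A_1^3)$. As long as $q\in[q_*/2,q_0]$, we have $|e_{j+1}|\le(1-\sigma)|e_j|+\eta q_0\epsilon$. Hence

$$
|e_j|\le(1-\sigma)^jA\sqrt C+A\epsilon .
$$

In particular, $|e_j|\le A\epsilon$ for $j\ge j_1:=\lceil\sigma^{-1}\log C\rceil$. We check the condition on $q$ by induction, in two stages.

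*First stage, $j\le j_1$.* While $z\le1/C$, we have $q\ge2A_1$ and $\hat h(q-q_*)\ge1$. Since $e(qe-\epsilon)\ge-\epsilon^2/(4q)$, it follows that $0\le\Psi\le AC$. Therefore

$$
z_0\le z_j\le z_0(1+AC)^{j_1}.
$$

Because $\log^2s\ge\frac14\log^2C$, the right side is at most $1/C$ once $\Lambda$ is large enough, depending on $\eta$. This closes the induction for the first stage.

*Second stage, $j\ge j_1$.* Now $\Psi=\hat h(\tau_j-z^2)$, where $\tau_j$ lies between $\tau_\pm=q_0-q_*\pm A/C$. For small $\eta$, the map

$$
z\mapsto z+2\eta\hat h\,z\,(\tau-z^2)
$$

is increasing in $z\in[0,\sqrt{q_0}]$ and nondecreasing in $\tau$. Thus $z_j\le\sqrt{\tau_+}$. This gives $q\ge q_*-A/C\ge q_*/2$ and closes the induction.

The sequence $z_j$ also stays above the orbit with $\tau=\tau_-$ that starts from $z_{j_1}\ge z_0$. That orbit grows by a factor of at least $1+\eta/A$ per epoch until it reaches $\sqrt{\tau_-}/2$. Its distance to $\sqrt{\tau_-}$ is then multiplied by at most $1-\eta/A$ per epoch. After $O(\log(1/z_0)+\log C)=O(\log^2C)$ epochs, we thus have $|q-q_*|\le A/C$, and the excess loss is at most $A/C$.

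*Stability.* The second derivatives are

$$
\partial_y^2\ell=aq^2,\quad|\partial_y\partial_z\ell|=2z\sqrt a\,|2qe-\epsilon|,\quad\partial_z^2\ell=-2\Psi+4z^2(e^2+\hat h).
$$

On the segments of both stages, $q\in[q_*/2,q_0]$, $z\le A$, $|ze|\le A$ and $-\Psi\le A$. Hence $\lambda_{\max}\le A$. Choosing first $\eta$ small and then $\Lambda$ large completes the proof. ∎

## V. Nonlinear networks

Trainable nonlinear layers couple the modes, so Theorem 1 does not apply to them. A counterpart of Eq. (7) nevertheless holds at exact minimizers.

Let $t=0$ and consider

$$
F_\theta(\varphi)=\mathcal N(S*\varphi;\theta'),\qquad\theta=(S,\theta').
$$

Here $S$ is any finite collection of trainable real kernels of full range, each applied to all components of the field. The map $\mathcal N$ may have any depth, width and weight sharing. We assume only that it is continuous and that $\mathcal L$ is $C^2$ in $\theta$. Stability is defined as before, with $\mathcal L$ in place of $\ell_B$. Write $\hat S(k)=\sum_xe^{-ikx}S(x)$ for the gain on mode $k$, so that $|S|^2=N^{-1}\sum_k|\hat S(k)|^2$.

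**Theorem 3.** *Let $\mathcal L(\theta_*)=0$ and $G(k)\ge\kappa_0$. Then*

$$
\lambda_{\max}\big(\nabla^2\mathcal L(\theta_*)\big)\,|\hat S_*(k)|^2\ge N\,G(k)/A. \tag{12}
$$

*If a run that is stable at all epochs converges to $\theta_*$, and $\mathcal L(\theta_0)\le EN$, then for every $T$*

$$
|S_T-S_0|^2\le A\,\frac{ET}{G(k)}\,|\hat S_*(k)|^2. \tag{13}
$$

*Proof.* Let $\Pi$ project onto the modes $\pm k$, and put $\pi=\Pi\varphi$. The measure has full support, so $F_{\theta_*}=\mathcal F_0$ everywhere. Replacing $S_*$ by $S_*+\varepsilon\,\Pi S_*$ therefore changes the output to $\mathcal F_0(\varphi+\varepsilon\pi)$. The second derivative of the loss in $\varepsilon$ at zero is

$$
\sum_x\big\langle|\mathsf M(\varphi_x)\pi_x|^2\big\rangle,\qquad\mathsf M(\varphi)=\Big(J\omega_k+m^2+\frac gn|\varphi|^2\Big)I+\frac{2g}n\varphi\varphi^{\mathsf T}.
$$

Write $\pi_x=\pi_x^0+\Pi_{xx}\varphi_x$, where $\Pi_{xx}\le2/N$ and $\pi_x^0$ is a function of the other spins. We have $\mathsf M(\varphi_x)\succeq I$ once $|\varphi_x|$ exceeds a constant. By App. A 1, this event has conditional probability at least $1/A$, whatever the other spins are. Hence

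$$
\sum_x\langle|\mathsf M(\varphi_x)\pi^0_x|^2\rangle\ge A^{-1}\sum_x\langle|\pi_x^0|^2\rangle .
$$

Sixth moments are bounded, so replacing $\pi^0$ by $\pi$ changes the square root of each sum by at most $AN^{-1/2}$. Since $\sum_x\langle|\pi_x|^2\rangle\ge G(k)\geq\kappa_0$, the second derivative is at least $G(k)/A$. As $|\Pi S_*|^2\le2|\hat S_*(k)|^2/N$, this proves Eq. (12).

If a stable run converges to $\theta_*$, then $\eta\lambda_{\max}\le2$ at $\theta_*$ by continuity. Combining Eq. (12) with the descent bound $|\theta_T-\theta_0|^2\le2\eta TEN/\gamma$ gives Eq. (13). ∎

For $E=O(1)$, the whole input filter is thus nearly frozen for $T\ll G(k)$, unless its final gain on the soft mode far exceeds its typical gain.

That exception cannot occur for the minimal nonlinear two-layer network,

$$
F=V_1*(S*\varphi)+V_2*\mathcal O(S*\varphi),
$$

with a single filter $S$. Indeed, comparing the cubic terms of $F=\mathcal F_0$ on one field component gives

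$$
\hat V_2(k_1+k_2+k_3)\,\hat S(k_1)\hat S(k_2)\hat S(k_3)=-g
$$

for all $k_1,k_2,k_3$. The choices $(k,-k,0)$ and $(0,0,0)$ show that $|\hat S_*(k)|=|S_*|$ for every $k$. Take a run as in Theorem 3 with $|S_0|\le|S_*|/2$. It needs $T\ge G(k)/(AE)$ epochs to bring $S_T$ within $|S_*|/4$ of $S_*$. For such runs, this confirms the expectation of Ref. [7].

## VI. Conclusions

Two layers remove the critical slowing down in training the Gaussian model because all its soft modes have their optimal weight near one known value. At finite $n$, that value is replaced by a counterterm that depends on the couplings. For networks of the form (2), started from a small output and trained by stable gradient descent with a constant step, no polynomial parametrization of bounded size per mode adapts quickly to most values of this counterterm. The optimal training time is again set by the susceptibility.

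The results have several limits. The constant $K$ grows exponentially with the size of a block, so Theorem 1 is asymptotic in $L$. The bounds of Sec. III B and Theorem 3 do not depend on network size, but they are narrower in other respects. In particular, we do not prove an unconditional slowing down for all nonlinear networks. Our bounds also concern the error of the score, and not any particular observable of the generated fields.

The hypotheses indicate where faster training may be found. Theorem 2 exploits a large initial loss. When the action is known, Eq. (3) gives the counterterm to subtract from the cubic channel. Theorem 1 does not exclude gains from data-dependent whitening, adaptive optimizers, unstable steps, strongly decaying learning rates, or weights shared between soft and hard modes. Whether blocks of size polylogarithmic in $L$ can be trained in polylogarithmic time from a small output remains open.

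## Appendix A: Details on the equilibrium estimates

### 1. Moments and Schwinger–Dyson identities

*Moments.* Integration by parts gives

$$
\langle|\varphi_0|^2\varphi_0\cdot\nabla_{\varphi_0}\mathfrak S\rangle=(n+2)\langle|\varphi_0|^2\rangle .
$$

The kinetic part of the left side is nonnegative, by Hölder's inequality and translation invariance. Hence

$$
m^2\langle|\varphi_0|^4\rangle+\frac gn\langle|\varphi_0|^6\rangle\le(n+2)\langle|\varphi_0|^2\rangle,
$$

and Jensen's inequality gives $\langle|\varphi_0|^6\rangle\le A$.

*Conditional laws.* Given the other spins, $\varphi_x$ has a density proportional to

$$
\exp\Big[-\Big(dJ+\frac{m^2}2\Big)|\varphi|^2-\frac g{4n}|\varphi|^4+\Phi_x\cdot\varphi\Big],\qquad\Phi_x=J\sum_{y\sim x}\varphi_y .
$$

The angular average of $e^{\Phi_x\cdot\varphi}$ is nondecreasing in $|\varphi|$. The conditional probability that $|\varphi_x|$ exceeds a given constant is therefore smallest at $\Phi_x=0$. It is thus bounded below uniformly, as used in Theorem 3.

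*Identities.* Let $f=m^2\varphi+g\,\mathcal O(\varphi)$, so that $\tilde{\mathcal F}_0=-J\omega_k\tilde\varphi-\tilde f$. Put $v=\langle(\varphi_0^a)^2\rangle$ and $m_H^2=m^2+g(1+2/n)v$. For one component and one mode, integration by parts gives

$$
\langle\tilde{\mathcal F}_0\overline{\tilde\varphi}\rangle=-1,\qquad\langle|\tilde{\mathcal F}_0|^2\rangle=J\omega_k+m_H^2 .
$$

With Eq. (1), these imply

$$
\langle\tilde f\,\overline{\tilde\varphi}\rangle=1-J\omega_kG(k)\in[0,1], \tag{A1}
$$

$$
\langle|\tilde f|^2\rangle=m_H^2-J\omega_k\big[1-J\omega_kG(k)\big]\le m_H^2\le A. \tag{A2}
$$

For a lower bound, condition on the odd sublattice. The even spins are then independent, so

$$
\langle|\tilde f(k)|^2\rangle\ge\tfrac12\big\langle\operatorname{Var}(f_0^a\mid\Phi_0)\big\rangle .
$$

By the moment bound, $|\Phi_0|\le A$ with probability at least $1/2$. The conditional variance is positive and continuous in $\Phi_0$ and in the couplings. Compactness and Eq. (A2) therefore give

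$$
1/A\le\langle|\tilde f(k)|^2\rangle\le m_H^2 . \tag{A3}
$$

### 2. Proof of Lemma 2

Let $\alpha=e^{-t}$ and $u=\mathcal O(\psi)-b\psi$, so that $\tilde F=-p\tilde\psi-q\tilde u$. Averaging over the noise gives

$$
\mathbb E[\mathcal O(\psi)\mid\varphi]=\alpha^3\mathcal O(\varphi)+\alpha\Delta_t(1+2/n)\varphi .
$$

By the choice of $b$,

$$
u=\frac{\alpha^3}g\,f+u^\circ,
$$

where the $u^\circ_x$ are centered and independent given $\varphi$. They have bounded second moments.

The quadratic coefficients of $\ell_k$ are $\langle|\tilde\psi|^2\rangle=C_k$ and

$$
c_k=\langle\tilde u\,\overline{\tilde\psi}\rangle=\frac{\alpha^4}g\langle\tilde f\,\overline{\tilde\varphi}\rangle+\sqrt{\Delta_t}\,\langle u_0^{\circ a}\xi_0^a\rangle,
$$

$$
h_k=\langle|\tilde u|^2\rangle=\frac{\alpha^6}{g^2}\langle|\tilde f|^2\rangle+\langle(u_0^{\circ a})^2\rangle .
$$

For the linear coefficients, integration by parts under the law of $\psi$ gives $\langle\tilde\psi\,\overline{\tilde{\mathcal F}_t}\rangle=-1$ and $\langle\tilde u\,\overline{\tilde{\mathcal F}_t}\rangle=-\rho$, where

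$$
\rho=\Big\langle\frac{\partial u_0^a}{\partial\psi_0^a}\Big\rangle=\Big(1+\frac2n\Big)(\alpha^2v+\Delta_t)-b=\frac{\alpha^2m_H^2}g .
$$

The stated bounds now follow from Eqs. (A1)–(A3). ∎

### 3. Proof of Lemma 1

Let $\bar\varphi=N^{-1}\sum_x\varphi_x^{(1)}$, where superscripts in parentheses label components. Since $m_H^2>0$, we have $v>-m^2/[g(1+2/n)]$. Equation (1) then gives

$$
\langle\bar\varphi^2\rangle\ge v-I_d/J\ge1/A .
$$

As $\langle\bar\varphi^4\rangle\le A$, it follows that $\mu:=\langle\bar\varphi\tanh\bar\varphi\rangle\ge1/A$.

Introduce the divergence-free vector field and the observable

$$
\mathcal D=\sum_xe^{ikx}\Big(\varphi_x^{(1)}\frac\partial{\partial\varphi_x^{(2)}}-\varphi_x^{(2)}\frac\partial{\partial\varphi_x^{(1)}}\Big),\qquad\mathcal Y=\sqrt N\,\tilde\varphi^{(2)}(k)\tanh\bar\varphi .
$$

Direct computation gives

$$
\mathcal D\mathcal Y=N\bar\varphi\tanh\bar\varphi-|\tilde\varphi^{(2)}(k)|^2\operatorname{sech}^2\bar\varphi .
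$$

Thus $\langle\mathcal D\mathcal Y\rangle\ge N\mu-G(k)$, while $\langle|\mathcal Y|^2\rangle\le NG(k)$. The on-site potential is rotation invariant, so integration by parts gives

$$
\langle|\mathcal D\mathfrak S|^2\rangle=\langle\overline{\mathcal D}\mathcal D\mathfrak S\rangle=J\sum_{\langle xy\rangle}|e^{ikx}-e^{iky}|^2\sum_{a=1,2}\langle\varphi^{(a)}_x\varphi^{(a)}_y\rangle\le2JvN\omega_k .
$$

Applying the Cauchy–Schwarz inequality to $\langle\mathcal D\mathcal Y\rangle=\langle\mathcal Y\,\mathcal D\mathfrak S\rangle$ shows that either $G(k)\ge N\mu/2$ or $G(k)\ge\mu^2/(8Jv\omega_k)$. Since $N\ge L^2\ge16/\omega_k$ for $k\ne0$, both cases give the claim. ∎
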